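# THE TANGENT KERNEL TRACKS THE NEURAL PATH KERNEL WHILE SMOOTH GATES ARE LEARNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a deep gated network, a feature network supplies the gates of a separate value network. At a random initialisation independent of the gates, the neural tangent kernel (NTK) of a wide value network is known to be a weighted neural path kernel (NPK). We show that this identity persists while the gates are learnt, although training destroys the independence and can change the NPK by order one.

We fix the depth and the sample size, and assume that each gate is smooth in the feature parameters, with derivative bounds independent of the width. The number of feature parameters is unrestricted. For fully connected, convolutional and residual value networks of width $w$, with output scaled by $\alpha\in[1,\sqrt w]$, the error after any fixed number of gradient steps is $O(w^{-1/2}+\alpha^{-2})$. Both terms are attained. To the same accuracy, the trajectory and the NTK of the feature network are those of an explicit kernel learning recursion.

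For gradient flow on the squared loss we also prove a bound that is uniform over all time. It requires $\alpha=w^\gamma$ with $0<\gamma<1/4$, polynomially many feature parameters, and an NPK that stays uniformly positive definite along the limiting flow.

## 1 INTRODUCTION

A kernel description of feature learning has to say how the kernel changes during training. NTK theory (Jacot et al., 2018) describes a wide network by a kernel that does not change. Lakshminarayanan and Singh (2020) proposed to locate the change in the gates. Their tool is the *deep gated network* (DGN), in which a feature network computes gates that mask the units of a value network. The paper *Deep Learning is Composite Kernel Learning*, which we call CKL, develops this proposal in three steps.

**Step 1:** The output is a sum over paths. Each term is a product of weights times a *neural path feature*, which depends only on the input and the gates.

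**Step 2:** The kernel of these features, the NPK, is composed of layer-wise kernels in a way that the architecture determines.

**Step 3:** If the value weights are random signs independent of the gates, then the NTK $K^{\mathrm v}$ of the value network approaches a weighted NPK as $w\to\infty$. This is CKL's main result, its Theorem 5.1. We call it the *initialisation theorem*.

Three issues remain: i) **one instant:** after a single gradient step the gates depend on the value weights, so the theorem no longer applies; ii) **half of the NTK:** the part $K^{\mathrm f}$ due to the feature network is left as future work; and iii) **no learning rule:** the theorem does not say how the NPK evolves.

### 1.1 CONTRIBUTIONS IN THIS WORK

We address these issues for all three architectures of CKL. Throughout, the depth and sample size are fixed, and each gate obeys width-independent smoothness bounds (Assumption 3.2).

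• **Persistence:** With output scale $\alpha\in[1,\sqrt w]$, after any fixed number of steps $K^{\mathrm v}$ is within $O(w^{-1/2}+\alpha^{-2})$ of the weighted NPK of the *current* gates. The rate is sharp, and the constant does not depend on the number of feature parameters. The initialisation theorem is the case of zero steps.

• **Kernel Learning:** Over the same steps, the outputs, the feature parameters and $K^{\mathrm f}$ follow a closed recursion driven by the NPK. In law, the value network can be replaced by this kernel and a Gaussian process.

• **All Time:** For gradient flow on the squared loss, the description remains valid until the loss has converged to zero. This needs $\alpha=w^\gamma$ with $0<\gamma<1/4$, polynomially many feature parameters, and a uniformly positive definite NPK along the limiting flow.

**Message:** In this regime, training a wide DGN is a kernel learning algorithm whose kernel is the composite NPK.

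**Organisation:** Section 2 fixes the architectures and Section 3 the path notation and assumptions. Section 4 defines the kernel learner. Section 5 states the main results, and Section 6 gives examples that show their sharpness. The proofs are in Appendices A–D.

## 2 ARCHITECTURES: FULLY CONNECTED, CONVOLUTIONAL AND RESIDUAL

There are $n$ examples with bounded inputs $x_s\in\mathbb R^{d_{\rm in}}$. The value network has weights $\Theta\in\mathbb R^N$ and scalar output $\hat y_s(\Theta,\theta)$. Its gates $G$ depend on the example $s$ and on the feature parameters $\theta\in\mathbb R^m$. We measure $\theta$ from its initial value, so $\theta_0=0$. If the feature network is initialised at random, we condition on it.

**Fully Connected (FC):** The depth is $d\ge2$. We set $z_0=x_s$ and $z_l=G_l\odot W_lz_{l-1}\in\mathbb R^w$ for $l<d$. The output is $W_dz_{d-1}$.

**CNN:** There are $d_{\rm cv}\ge1$ circular convolutions with $w$ filters and window $w_{\rm cv}$:
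$$z_l(j)=G_l(j)\odot\sum_{r=0}^{w_{\rm cv}-1}W_{l,r}\,z_{l-1}(j+r\bmod d_{\rm in}),\qquad z_0(j)=x_s(j).$$
They are followed by pooling, $\sum_jG^{\rm pool}(j)\odot z_{d_{\rm cv}}(j)$, and by $d_{\rm fc}\ge1$ FC layers. Average pooling has $G^{\rm pool}=1/d_{\rm in}$. Any other pooling mask supplied by the feature network is counted among the gates.

**ResNet:** There are $b+2$ FC blocks of depth $d_{\rm blk}$. The $j$th of the $b$ middle blocks acts by $z\mapsto\gamma_j^{\rm post}(z+\gamma^{\rm pre}_j\,\mathrm{Block}_j(z))$, where the $\gamma$'s are constants.

**Conventions:** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|U\|_q=(\mathbb E\|U\|^q)^{1/q}$. The sample size and all architectural quantities other than $w$ are fixed. Constants $C$ may depend on these, on the constants in the assumptions, and on the step size, the number of steps and $q$. They never depend on $w$, $\alpha$ or $m$.

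## 3 NEURAL PATH FRAMEWORK

**Definition 3.1** (Paths). *We identify a path with its set of weights $p\subset[N]$ and write $\Theta^p=\prod_{i\in p}\Theta(i)$. In a CNN, the $d_{\rm in}$ routes that share all their weights count as one path. Thus*
$$\hat y_s(\Theta,\theta)=\sum_p\phi_{s,\theta}(p)\,\Theta^p .$$
*The neural path feature $\phi_{s,\theta}(p)$ is the product of the input coordinate, the gates, and the pooling and normalisation constants along $p$. In a CNN it is summed over the $d_{\rm in}$ routes.*

**Assumption 3.1** (Initialisation, as in CKL). *We have $\Theta_0(i)=\sigma_i\xi_i$, where the $\xi_i$ are independent uniform signs, independent of the initial feature network. In FC layers $\sigma_i=\sigma_{\rm fc}=c_{\rm scale}/\sqrt w$, and in convolutional layers $\sigma_i=c_{\rm scale}/\sqrt{ww_{\rm cv}}$.*

Put $\sigma_p=\prod_{i\in p}\sigma_i$ and $\beta_p=\sum_{i\in p}\sigma_p^2/\sigma_i^2$.

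**Definition 3.2** (Regular Map). *A smooth map $g$ between Euclidean spaces is regular if*
$$\|\nabla^kg(z)\|\le M_k(1+\|z\|)^{M_k}\qquad\text{for all }k\ge0,$$
*where the $M_k$ do not depend on $w$, $\alpha$ or the dimensions. For a family of maps, the $M_k$ must be common to the family.*

Regularity is preserved by boundedly many compositions and products, by differentiation, and by arbitrary convex combinations.

**Assumption 3.2** (Gates and Loss). *The individual gates, as scalar functions of $\theta$, form a regular family. The loss $L:\mathbb R^n\to\mathbb R$ has a regular gradient.*

The squared and logistic losses with bounded labels qualify. So do the following feature networks, where $\mathrm{sig}$ is the logistic function.

1. *Frozen gates.* These may be arbitrary bounded numbers, for example the hard gates of a trained ReLU network.

2. *Wide smooth networks.* Let $q_1=(A_1+\theta^{(1)})x$ and $q_l=(A_l+\theta^{(l)}/\sqrt w)\,\mathrm{act}(q_{l-1})$, with gates $\mathrm{sig}(q_l(i))$. The $A_l$ are any matrices, possibly pre-trained, with $\|A_1\|\le C\sqrt w$ and $\|A_l\|\le C$ for $l>1$. The activation has bounded derivatives of each positive order, as the identity, tanh and softplus do. Since $\|u_1\odot\dots\odot u_k\|\le\prod_j\|u_j\|$, induction shows that $\|q_l(0)\|\le C\sqrt w$ and that $q_l(\theta)-q_l(0)$ is regular.

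3. *Shared backbones.* Gate $i$ is $\mathrm{sig}(\langle c_i+\theta^{(i)},B(x;\vartheta)\rangle)$, where $\|c_i\|\le C$ and $B(x;\cdot)$ is a regular map of any dimension. Both $\vartheta$ and all the $\theta^{(i)}$ are trained.

Define the *all-ones network* $Y(\Theta)=\sum_p\Theta^p$. Let $\rho(\Theta)$ be one plus the largest operator norm of a weight matrix.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2:*

*(i) $\sum_p\sigma_p^2\le C/w$, $\ \max_i\sum_{p\ni i}\sigma_p^2\le C/w^2$ and $\sum_p\beta_p\le C$.*

*(ii) The maps $\theta\mapsto\phi_{s,\theta}(p)$ form a regular family.*

*(iii) For each fixed $k\geq0$, $\|\nabla^k\hat y_s(\Theta,\theta)\|\le C\rho(\Theta)^C(1+\|\theta\|)^C$ and $\|\nabla^kY(\Theta)\|\le C\rho(\Theta)^C$.*

*(iv) Every moment of $\rho(\Theta_0)$ is bounded, and $\mathbb P(\rho(\Theta_0)>C)\le Ce^{-w}$. The same holds with Gaussians in place of signs.*

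## 4 NEURAL PATH KERNEL: A COMPOSITE KERNEL THAT IS LEARNT

Training compares the gates at two different times, so we need the NPK between two gate settings.

**Definition 4.1** (Weighted NPK). *Let*
$$\mathcal H_{\theta,\theta'}(s,s')=\sum_p\beta_p\,\phi_{s,\theta}(p)\,\phi_{s',\theta'}(p),\qquad \mathcal H_\theta=\mathcal H_{\theta,\theta}.$$

By Proposition 3.1, $\mathcal H$ is regular. The matrix $\mathcal H_0$ is the right-hand side of the initialisation theorem, which CKL writes as $\beta_{\rm fc}H$, $\beta_{\rm cv}H$ or $\sum_{\mathcal J}\beta^{\mathcal J}_{\rm rs}H^{\mathcal J}$. We count the pooling and normalisation constants once, inside $\phi$. In the FC case, summing over the nodes layer by layer gives the product form
$$\mathcal H_{\theta,\theta'}(s,s')=d\,\sigma_{\rm fc}^{2(d-1)}\langle x_s,x_{s'}\rangle\prod_{l=1}^{d-1}\langle G_l(s,\theta),G_l(s',\theta')\rangle.\tag{1}$$

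**Definition 4.2** (Kernel Learner). *Given a smooth $Z:\mathbb R^m\to\mathbb R^n$ and a step size $\eta$, set $F_0=Z$ and $\theta_0=0$, and iterate*
$$f_t=F_t(\theta_t),\qquad \psi_t(s)=\nabla F_{t,s}(\theta_t),\qquad e_t=-\eta\nabla L(f_t),$$
$$F_{t+1}(\theta)=F_t(\theta)+\mathcal H_{\theta,\theta_t}\,e_t,\qquad\theta_{t+1}=\theta_t+\sum_se_t(s)\psi_t(s).$$
*Its record up to step $T$ is $X[Z]=(\theta_t,f_t,\psi_t)_{t\le T}$.*

The update of $F_t$ is kernel gradient descent, and the update of $\theta_t$ learns the kernel. No value weights appear in either.

## 5 MAIN THEORETICAL RESULT

**DGN Training:** The prediction is $f_t(s)=\alpha\hat y_s(\Theta_t,\theta_t)$. We run gradient descent on $L(f)$ with step $\eta/\alpha^2$ for $\Theta$ and step $\eta$ for $\theta$. With $e_t=-\eta\nabla L(f_t)$ and $\psi_t(s)=\alpha\nabla_\theta\hat y_s(\Theta_t,\theta_t)$, this reads
$$\Theta_{t+1}=\Theta_t+\frac1\alpha\sum_se_t(s)\nabla_\Theta\hat y_s(\Theta_t,\theta_t),\qquad\theta_{t+1}=\theta_t+\sum_se_t(s)\psi_t(s).\tag{2}$$
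The choice $\alpha=\sqrt w$ is the usual NTK parametrisation of the value network. The two parts of the NTK are
$$K^{\mathrm v}_t(s,s')=\langle\nabla_\Theta\hat y_s,\nabla_\Theta\hat y_{s'}\rangle(\Theta_t,\theta_t),\qquad K_t^{\mathrm f}(s,s')=\langle\psi_t(s),\psi_t(s')\rangle.$$
The first is exactly CKL's $K^{\mathrm v}$, and the second is $\alpha^2$ times CKL's $K^{\mathrm f}$.

Let $X^{\rm DGN}=(\theta_t,f_t,\psi_t)_{t\le T}$. With $a_p=\alpha\sigma_p$ and independent standard Gaussians $\zeta_p$, define
$$Z^{\rm net}_s(\theta)=\alpha\hat y_s(\Theta_0,\theta)=\sum_pa_p\xi^p\phi_{s,\theta}(p),\qquad Z_s^{\rm gp}(\theta)=\sum_pa_p\zeta_p\phi_{s,\theta}(p).$$

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold for any architecture of Section 2. Fix $T$, $\eta$ and $q\geq1$. Let $1\le\alpha\le\sqrt w$ and $\delta=w^{-1/2}+\alpha^{-2}$. Then, with $C$ independent of $w$, $\alpha$ and $m$:*

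*(i) $\|K_t^{\mathrm v}-\mathcal H_{\theta_t}\|_q\le C\delta$ for every $t\le T$, where $\theta_t$ is the iterate of (2).*

*(ii) $\|X^{\rm DGN}-X[Z^{\rm net}]\|_q\le C\delta$.*

*(iii) $|\mathbb E\,g(X^{\rm DGN})-\mathbb E\,g(X[Z^{\rm gp}])|\le C\delta$ for every regular scalar $g$, where $C$ also depends on the regularity constants of $g$.*

*(iv) $\|X^{\rm DGN}-X[0]\|_q\le C(\delta+\alpha/\sqrt w)$.*

• **Initialisation Theorem:** Take frozen gates, $T=0$ and $\alpha=\sqrt w$. Then (i) gives all three cases of CKL's theorem, with rate $w^{-1/2}$ in every $L^q$.

• **Feature NTK:** The entries of $K^{\mathrm f}_t$ are regular functions of the record, so (iii) describes their joint law with the outputs. If $1\ll\alpha\ll\sqrt w$, then by (iv) $K_t^{\mathrm f}$ is asymptotically deterministic. It is the Gram matrix of the vectors
$$\sum_{r<t}\sum_{s'}e_r(s')\,\nabla_\theta\mathcal H_{\theta,\theta_r}(s,s')\big|_{\theta=\theta_t},\qquad s\in[n],$$
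computed along $X[0]$.

• **Permuted Layers:** In the FC case, $Z^{\rm gp}$ has covariance $(\alpha^2\sigma_{\rm fc}^2/d)\,\mathcal H$, so $\mathcal H$ alone determines the law of $X[Z^{\rm gp}]$. The product (1) does not depend on the order of the layers. Hence permuting the layers of gates changes $\mathbb E\,g(X^{\rm DGN})$ by only $O(\delta)$, even while the gates are learnt. CKL observed such robustness experimentally.

For the second result, take $L(f)=\frac12\|y-f\|^2$. Replace the increments in (2) and in Definition 4.2 by time derivatives, with $e_t=y-f_t$. Bars denote the deterministic kernel learner started from $Z=0$.

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold. Fix $0<\gamma<1/4$ and $M,\lambda,\pi>0$. Suppose that $\alpha=w^\gamma$, that $m\le w^M$, and that $\mathcal H_{\bar\theta_t}\succeq\lambda\,\mathrm{Id}$ for all $t\ge0$. Then for all large $w$, with probability at least $1-\pi$,*
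$$\sup_{t\ge0}\Big(\|K_t^{\mathrm v}-\mathcal H_{\theta_t}\|+\|\theta_t-\bar\theta_t\|+\|f_t-\bar f_t\|+\|\psi_t-\bar\psi_t\|\Big)\le C\Big(\frac1{\alpha^2}+\frac\alpha{\sqrt w}\Big),$$
*and $\|y-f_t\|\le Ce^{-\lambda t/2}$ for all $t$. Here $C$ also depends on $\gamma,M,\lambda,\pi$.*

• **Rate and Hypothesis:** The choice $\gamma=1/6$ gives the rate $w^{-1/3}$. The curve $\bar\theta_t$ has length at most $\|y\|/\sqrt\lambda$ for as long as the eigenvalue condition holds (Appendix D). The condition therefore holds for all time if $\mathcal H_0\succeq2\lambda\,\mathrm{Id}$ and $\|y\|$ is below a constant independent of $w$.

## 6 WORKED EXAMPLES

**Setup:** Take an FC network with $d=2$, $c_{\rm scale}=1$ and the single input $x=(1,1)/\sqrt2$. Let $L(f)=-f$ and $\eta=1$, so that $e_t=1$. Write $u=W_1x$ and $v=W_2^\top$ at initialisation. Then $wv_i^2=1$, and the $wu_i^2$ are independent and uniform on $\{0,2\}$.

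1. *The rate is sharp.* Let all gates equal 1. Then $\mathcal H=2$ and $K_0^{\mathrm v}=\|u\|^2+\|v\|^2$, so $\|K_0^{\mathrm v}-\mathcal H\|_2=w^{-1/2}$. One step sends $(u,v)$ to $(u+v/\alpha,\,v+u/\alpha)$, which gives $\mathbb EK^{\mathrm v}_1-\mathcal H=2\alpha^{-2}$. Neither term of $\delta$ can be improved in Theorem 5.1(i). In particular, $\alpha\to\infty$ is necessary for the identity to survive training in general.

2. *The derivative bounds cannot be dropped.* Let $\alpha=\sqrt w$ and $G_i=\mathrm{sig}(w^{1/4}\theta(i))$. After one step, $G_i=\mathrm{sig}(wu_iv_i/4)$. By the law of large numbers,
$$K_1^{\mathrm v}-\mathcal H_{\theta_1}=\frac1w\sum_iG_i^2\,(wu_i^2-1)+O(w^{-1/2})\ \longrightarrow\ \tfrac12\big(\mathrm{sig}(\sqrt2/4)-\tfrac12\big)^2>0.$$

3. *The kernel moves by order one.* Let all gates equal $\mathrm{sig}(\theta)$ with $\theta\in\mathbb R$, so that $\mathcal H_{\theta,\theta'}=2\,\mathrm{sig}(\theta)\,\mathrm{sig}(\theta')$. Along $X[0]$ we have $\theta_1=0$, $F_1=\mathrm{sig}$ and $\theta_2=1/4$. For $1\ll\alpha\ll\sqrt w$, it follows that $K_0^{\mathrm v}\to1/2$ while $K_2^{\mathrm v}\to2\,\mathrm{sig}(1/4)^2$. With the squared loss and any fixed $y>0$, the flow $\bar\theta_t$ is increasing, so Theorem 5.2 applies with $\lambda=1/2$.

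## 7 RELATED AND FUTURE WORK

The identity between the NTK and the NPK at initialisation is due to Lakshminarayanan and Singh (2020) for FC networks and to CKL for CNNs and ResNets; see also Lakshminarayanan and Singh (2021). Fiat et al. (2019) studied decoupled gates with one hidden layer. Dwaraknath et al. (2023) relate gated ReLU networks to multiple kernel learning through a convex reformulation over a fixed set of masks.

The closest dynamical result we know is that of Littwin et al. (2021). They train a wide network on top of a learnt bottleneck and derive limit equations of the same form as Definition 4.2. Their bottleneck has fixed dimension, the network above it has one hidden layer, and they give no rate. Theorem 5.1 allows any fixed depth and any number of trained gates and feature parameters, and its kernel estimate has the sharp rate.

Mosig García (2026) proves the rate $\sqrt{\log w/w}$ for finitely many gradient steps of non-degenerate tensor programs with Gaussian weights. That result covers nonlinear networks outside our setting, but its limiting kernel is constant in time. The feature learning limits of Yang and Hu (2021) have moving kernels and concern randomly initialised networks of a prescribed form.

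Several ideas in our proofs have earlier sources. The output scale $\alpha$ is from Chizat et al. (2019); here it makes only the value weights lazy. The vanishing mean of the third-order tangent kernel, which gives $\alpha^{-2}$ rather than $\alpha^{-1}$, is familiar from Huang and Yau (2020). Mohammed and Zhang (2007) used Malliavin calculus to substitute infinite-dimensional random arguments into random fields. Lemma B.2 is a quantitative statement in that spirit for polynomials of signs. The proof of (iii) follows the Malliavin–Stein method (Nourdin et al., 2010).

Two directions remain open.

1. *Non-smooth training.* We do not cover trained feature networks with ReLU hidden units, or Adam. Both appear in CKL's experiments.

2. *Constants and long times.* We do not track the dependence on depth, $n$ or $T$. We also have no all-time result at $\alpha=\sqrt w$.

## 8 CONCLUSION

For regular gates and a diverging output scale $\alpha\le\sqrt w$, the gates need to be independent of the value weights only at initialisation. At every fixed later step, the tangent kernel of the value network is still asymptotically the composite path kernel of the current gates. The same kernel, taken between two gate settings, determines how the gates are learnt.

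## APPENDIX A: THE ALL-ONES NETWORK

The plan is as follows. This appendix treats the network $Y$, which has no gates. Appendix B shows that estimates for $Y$ transfer to gates that depend smoothly on the weights. Appendices C and D apply this to training. Throughout, $h=1/\alpha$.

**Proof of Proposition 3.1.** (i) Paths have bounded length $\ell\ge2$. There are $O(w^{\ell-1})$ paths of length $\ell$, and $O(w^{\ell-2})$ of them contain a given weight. Each has $\sigma_p^2=O(w^{-\ell})$ and $\beta_p=O(w^{1-\ell})$.

(ii) Each $\phi_{s,\theta}(p)$ is a sum of at most $d_{\rm in}$ products of boundedly many gates, with bounded coefficients.

(iii) The output is a bounded sum of products of linear operators applied to $x_s$. A weight operator is linear in $\Theta$ and has norm at most $C\min(\rho(\Theta),\|\Theta\|)$. A gating or pooling operator has norm at most $C$ times its largest entry. Hence it and its derivatives along unit directions have norm at most $C(1+\|\theta\|)^C$. The product rule gives the bound. The network $Y$ is the case in which inputs, gates and $\gamma$'s equal 1 and pooling is by averaging.

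(iv) An $a\times b$ matrix of independent signs or standard Gaussians has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). ∎

Define
$$k_2=\|\nabla Y\|^2,\qquad k_3=\langle\nabla Y,\nabla^2Y\,\nabla Y\rangle,\qquad\beta=\sum_p\beta_p.$$
When no argument is shown, functions of $\Theta$ are evaluated at $\Theta_0$.

**Lemma A.1.** $\|k_2-\beta\|_2+\|k_3\|_2\le Cw^{-1/2}$.

*Proof.* Expanding the square gives
$$k_2=\sum_{p,p'}\ \sum_{i\in p\cap p'}\frac{\sigma_p\sigma_{p'}}{\sigma_i^2}\,\xi^{p\triangle p'},\tag{3}$$
so $\mathbb Ek_2=\beta$. Negating the last layer is an orthogonal map that preserves the law of $\Theta_0$ and negates $Y$. It therefore negates $k_3$, and $\mathbb Ek_3=0$.

Both $k_2$ and $k_3$ are polynomials in $\Theta$ with non-negative coefficients. For such polynomials, replacing signs by standard Gaussians cannot decrease the variance. To see this, compare the covariances of two monomials. If they have the same non-empty set of variables with odd exponent, the covariance is 1 for signs and at least 1 for Gaussians. Otherwise it is 0 for signs and non-negative for Gaussians.

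For Gaussian weights, the Poincaré inequality and Proposition 3.1 give $\operatorname{Var}k_j\le\max_i\sigma_i^2\,\mathbb E\|\nabla k_j\|^2\le C/w$. ∎

**Lemma A.2.** *Let $\tilde\Theta_0=\Theta_0$ and $\tilde\Theta_{r+1}=\tilde\Theta_r+h\nabla Y(\tilde\Theta_r)$. For $t\le T$,*
$$\|k_2(\tilde\Theta_t)-\beta\|_2+\|\alpha Y(\tilde\Theta_t)-\alpha Y(\Theta_0)-t\beta\|_2\le C\delta.$$

*Proof.* Write $O_*(h^2)$ for a term bounded by $Ch^2\rho(\Theta_0)^C$. Since $h\le1$, induction and Proposition 3.1(iii) give $\rho(\tilde\Theta_r)\le C\rho(\Theta_0)^C$ and $\tilde\Theta_r=\Theta_0+rh\nabla Y+O_*(h^2)$. By Taylor's theorem,
$$k_2(\tilde\Theta_r)=k_2+2rh\,k_3+O_*(h^2),$$
$$\alpha Y(\tilde\Theta_{r+1})-\alpha Y(\tilde\Theta_r)=k_2(\tilde\Theta_r)+\tfrac h2k_3+O_*(h^2).$$
Sum the second line over $r<t$, and apply Lemma A.1 and Proposition 3.1(iv). ∎

## APPENDIX B: SUBSTITUTING WEIGHT-DEPENDENT ARGUMENTS

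In this appendix $\xi$ is any finite collection of independent uniform signs. No constant depends on their number.

Let $\tau_i$ flip $\xi_i$, and put $D_i=(1-\tau_i)/2$ and $D_S=\prod_{i\in S}D_i$. Flips preserve $L^q$ norms and commute with every $D_S$. We also have
$$D_SD_R=D_{S\cup R},\qquad\mathbb E[\xi^RU]=\mathbb E[\xi^RD_RU],\qquad D_i(UV)=(D_iU)V+(\tau_iU)D_iV.\tag{4}$$
We use Bonami's inequality: a real polynomial $A(\xi)$ of degree $k$ satisfies $\|A\|_q\le(q-1)^{k/2}\|A\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

**Definition B.1** (Tame Family). *A family $(U_c)$ of vector-valued functions of $\xi$ is tame if, for all $k$ and $q$,*
$$\sum_{|S|\le k}\ \sup_c\|D_SU_c\|_q^2\le C_{k,q}.$$
*The sum includes $S=\emptyset$.*

Sums and tuples of boundedly many tame families are tame.

**Definition B.2** (Field). *A field is a map*
$$Q(\xi,z)=\sum_{|I|\le\ell}a_I\,\xi^I\,g_I(z),$$
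*where $\ell$ is bounded, $a_I\ge0$, and the deterministic maps $g_I$ form a regular family. We call $(a_I)$ its majorant and $(\sum_Ia_I^2)^{1/2}$ its size.*

A regular map is a field of size 1. The sum of two fields is a field, and the majorants add. The gradient in $z$ of a scalar field is a field with the same majorant. For any field $Q$, so is $(z,z_1,\dots,z_k)\mapsto\nabla^kQ(\xi,z)[z_1,\dots,z_k]$.

**Lemma B.1** (Chain Rule). *If $(U_c)$ is tame and $(g_{c'})$ is a regular family, then $(g_{c'}(U_c))_{c,c'}$ is tame.*

*Proof.* The term $S=\emptyset$ is bounded by polynomial growth. Let $|S|=k\ge1$, and for $r\in[0,1]^S$ put $u(r)=\prod_{i\in S}(1-r_i+r_i\tau_i)\,U_c$. The fundamental theorem of calculus and the chain rule give
$$D_S\,g_{c'}(U_c)=(-\tfrac12)^k\int_{[0,1]^S}\sum_{\mathcal B}\nabla^{|\mathcal B|}g_{c'}(u)\,[\partial_Bu:B\in\mathcal B]\,dr,$$
where $\mathcal B$ ranges over the partitions of $S$.

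Here $u$ is an average of flips of $U_c$, and $\partial_Bu$ is $(-2)^{|B|}$ times an average of flips of $D_BU_c$. Put $b_B=\sup_c\|D_BU_c\|_{(k+1)q}$. Hölder's inequality gives
$$\sup_{c,c'}\|D_Sg_{c'}(U_c)\|_q\le C\sum_{\mathcal B}\prod_{B\in\mathcal B}b_B.$$
The sum of the squares over $|S|=k$ is at most $C\sum_{j\le k}\big(\sum_{|B|\le k}b_B^2\big)^j\le C$. ∎

**Lemma B.2** (Substitution). *Let $(U_c)$ be tame. Let the fields $Q_{c'}$ have common regularity constants and a common majorant of size $O(1)$. Then $(Q_{c'}(\xi,U_c(\xi)))_{c,c'}$ is tame.*

*Proof.* It suffices to treat even $q$. We first prove the following estimate. If the functions $V_I(\xi)$ satisfy $\|D_RV_I\|_q\le b_R$ for all $I$ and all $|R|\le q\ell$, then
$$\Big\|\sum_{|I|\le\ell}a_I\xi^IV_I\Big\|_q\le C\Big(\sum_Ia_I^2\Big)^{1/2}\Big(\sum_{|R|\le q\ell}b_R^2\Big)^{1/2}.\tag{5}$$

The $q$th power of the left side is
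$$\sum_{I_1,\dots,I_q}a_{I_1}\cdots a_{I_q}\ \mathbb E\big[\xi^R\,\langle V_{I_1},V_{I_2}\rangle\cdots\langle V_{I_{q-1}},V_{I_q}\rangle\big],\qquad R=I_1\triangle\cdots\triangle I_q.$$
Use (4) to insert $D_R$ and distribute it over the $q$ factors. By Hölder's inequality, each expectation has absolute value at most
$$\sum_{R=R_1\sqcup\dots\sqcup R_q}b_{R_1}\cdots b_{R_q}.$$

Now put $A=\sum_Ia_I\xi^I$ and $B=\sum_{|R|\le q\ell}b_R\xi^R$. The moment $\mathbb E[A^qB^q]$ is the sum of $\prod_ja_{I_j}b_{R_j}$ over all tuples with $\triangle_jI_j=\triangle_jR_j$. Its terms are non-negative and include all those above. So the $q$th power of the left side of (5) is at most
$$\mathbb E[A^qB^q]\le\|A\|_{2q}^q\,\|B\|_{2q}^q.$$
Bonami's inequality proves (5).

To prove the lemma, take $V_I=g_{c',I}(U_c)$ and $b_R=\sup_{c,c',I}\|D_RV_I\|_q$. By Lemma B.1, $\sum_{|R|\le j}b_R^2\le C$ for each fixed $j$. The product rule gives
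$$D_S(\xi^IV_I)=\sum_{S=S'\sqcup S'',\ S'\subset I}\pm\,\xi^I\,D_{S''}V_I,$$
with deterministic signs. Applying (5) to each splitting of $S$ yields
$$\sup_{c,c'}\big\|D_S[Q_{c'}(\xi,U_c)]\big\|_q^2\le C\sum_{S=S'\sqcup S''}\Big(\sum_{I\supset S'}a_I^2\Big)\Big(\sum_{|R|\le q\ell}b_{R\cup S''}^2\Big).$$
Sum over $|S|\le k$. Each $I$ has at most $2^\ell$ subsets, and each set arises as $R\cup S''$ in at most $3^{k+q\ell}$ ways. The total is therefore at most $C\sum_Ia_I^2\sum_{|R|\le k+q\ell}b_R^2\le C$. ∎

A *program* is a recursion $z_0=0$, $z_{j+1}=Q_j(\xi,z_j)$, with boundedly many steps and with fields $Q_j$ of size $O(1)$. By Lemma B.2, all its states are tame.

**Lemma B.3** (Perturbation). *In a program, replace each $Q_j$ by $Q_j+\sum_{r=1}^k\epsilon_rQ_{j,r}$, where $k\le3$. Let $U$ be the derivative $\partial_{\epsilon_1}\cdots\partial_{\epsilon_k}$ of the final state at $\epsilon=0$.*

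*(a) If each $Q_{j,r}$ is a field of size at most $\mu_r$, then $\|U\|_q\le C\mu_1\cdots\mu_k$.*

*(b) If the $Q_{j,r}$ range over a family of fields with common regularity constants and a common majorant of size $O(1)$, then the resulting family of derivatives is tame.*

*Proof.* For $B\subset[k]$, let $z_j^B$ be the derivative of $z_j$ in the variables $(\epsilon_r)_{r\in B}$ at zero. By the chain rule, $z_{j+1}^B$ is a sum of boundedly many terms
$$\nabla^iQ(\xi,z_j^\emptyset)[z_j^{B_1},\dots,z_j^{B_i}],$$
where $Q$ is $Q_j$ or some $Q_{j,r}$. Each term is a field in the tuple $(z_j^B)_B$, with the majorant of $Q$. Induction on $j$ with Lemma B.2 proves (b). The derivative $U$ is linear in each direction $(Q_{j,r})_j$, so rescaling gives (a). ∎

**Lemma B.4** (Positivity). *Let $P(\xi;\chi)$ be a polynomial of bounded degree with non-negative coefficients, in $\xi$ and any number of further variables $\chi_j$. Substitute a regular family of scalar maps $\chi_j(z)$. The result is a field of size $\|P(\xi;\mathbf 1)\|_2$.*

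*Proof.* Reduce $P$ using $\xi_i^2=1$, which keeps the coefficients non-negative. Let $a_I$ be the coefficient of $\xi^I$ in $P(\xi;\mathbf 1)$. The coefficient of $\xi^I$ in $P(\xi;\chi)$ is $a_I$ times a convex combination of monomials in $\chi$ of bounded degree. After substitution, these convex combinations form a regular family. Finally, $\sum_Ia_I^2=\|P(\xi;\mathbf 1)\|_2^2$ by Parseval's identity. ∎

## APPENDIX C: PROOF OF THEOREM 5.1

Treat the history $z=(\theta_0,e_0,\dots,\theta_{t-1},e_{t-1},\theta_t)$ as a free variable. Define $\Theta_t(z)$ by the first recursion in (2), and note that it does not involve $\theta_t$. Put
$$R_t(s)=\alpha\hat y_s(\Theta_t(z),\theta_t)-Z_s^{\rm net}(\theta_t)-\sum_{r<t}(\mathcal H_{\theta_t,\theta_r}e_r)(s),$$
$$R'_t(s,s')=\langle\nabla_\Theta\hat y_s,\nabla_\Theta\hat y_{s'}\rangle(\Theta_t(z),\theta_t)-\mathcal H_{\theta_t}(s,s').$$

**Lemma C.1.** *For $t\le T$, $R_t$ and $R_t'$ are fields in $z$ of size $O(\delta)$.*

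*Proof.* Introduce the regular scalar maps
$$\chi_r(p)=\sum_{s''}e_r(s'')\phi_{s'',\theta_r}(p),\qquad\phi(p)=\phi_{s,\theta_t}(p),\qquad\phi'(p)=\phi_{s',\theta_t}(p),$$
and regard them as formal variables. The weight update is
$$\Theta_{r+1}(i)=\Theta_r(i)+h\sum_{p\ni i}\chi_r(p)\,\Theta_r^{p\setminus i}.$$
Hence $\alpha\sum_p\phi(p)\Theta_t^p$ is a polynomial in $(\xi,\chi,\phi)$ of bounded degree with non-negative coefficients.

Its part of degree zero in $\chi$ is $Z_s^{\rm net}(\theta_t)$. Its part of degree one in $\chi$ is
$$\sum_{r<t}\sum_{p,p'}\phi(p)\chi_r(p')\sum_{i\in p\cap p'}\Theta_0^{p\setminus i}\,\Theta_0^{p'\setminus i}.$$
The terms with $p=p'$ add up to $\sum_{r<t}(\mathcal H_{\theta_t,\theta_r}e_r)(s)$. Thus $R_t(s)$ is obtained by deleting terms, and its coefficients remain non-negative.

In the same way, $R'_t(s,s')$ is obtained from a polynomial with non-negative coefficients by deleting the terms $\beta_p\phi(p)\phi'(p)$.

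When every formal variable equals 1, $\Theta_t$ becomes $\tilde\Theta_t$. The two remainders then become $\alpha Y(\tilde\Theta_t)-\alpha Y(\Theta_0)-t\beta$ and $k_2(\tilde\Theta_t)-\beta$. Apply Lemmas B.4 and A.2. ∎

**Proof of (i), (ii) and (iv).** By Proposition 3.1, $Z^{\rm net}$ is a field of size $O(\alpha/\sqrt w)$, which is $O(1)$. For $\mu,\nu\in[0,1]$, consider the program whose state is the whole history and which alternates two steps.

1. Append
$$f_t=\nu Z^{\rm net}(\theta_t)+\sum_{r<t}\mathcal H_{\theta_t,\theta_r}e_r+\mu R_t,$$
together with the partial gradient $\psi_t$ of this expression in $\theta_t$.

2. Append $e_t=-\eta\nabla L(f_t)$ and $\theta_{t+1}=\theta_t+\sum_se_t(s)\psi_t(s)$.

By induction on $t$, the choices $(\mu,\nu)=(1,1)$, $(0,1)$ and $(0,0)$ produce $X^{\rm DGN}$, $X[Z^{\rm net}]$ and $X[0]$ respectively.

The history of the DGN is therefore tame. Substituting it into $R'_t/\delta$ and applying Lemma B.2 proves (i).

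By Lemma B.3(a), the derivatives of the record in $\mu$ and $\nu$ have $L^q$ norms $O(\delta)$ and $O(\alpha/\sqrt w)$, uniformly on $[0,1]^2$. Integrating them proves (ii) and (iv). ∎

**Proof of (iii).** The records have bounded moments, so (ii) gives $|\mathbb Eg(X^{\rm DGN})-\mathbb Eg(X[Z^{\rm net}])|\le C\delta$. It remains to compare $Z^{\rm net}$ with $Z^{\rm gp}$.

*Interpolation.* For a vector $v$ indexed by paths, let
$$\Psi(v)=g\Big(X\Big[\sum_pa_pv_p\,\phi_{\cdot,\cdot}(p)\Big]\Big).$$
For fixed $w$, this function is smooth and its derivatives grow polynomially. Put $v(\xi)=(\xi^p)_p$ and $V=\cos\omega\,v(\xi)+\sin\omega\,\zeta$ for $0\le\omega\le\pi/2$. Gaussian integration by parts gives
$$\frac d{d\omega}\mathbb E\Psi(V)=-\sin\omega\,\Big(\mathbb E\nabla\Psi(V)[v(\xi)]-\cos\omega\sum_p\mathbb E\,\partial_p^2\Psi(V)\Big).\tag{6}$$
We show that the bracket is $O(w^{-1/2})$.

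Define vectors $A_i$ and $B_i$ by $A_i(p)=\mathbf 1_{\{i\in p\}}\xi^{p\setminus i}$ and $B_i(p)=A_i(p)/|p|$. Neither depends on $\xi_i$. We have $v(\xi)=\sum_i\xi_iB_i$, and $v(\xi)$ is affine in $\xi_i$ with slope $A_i$. Let $V^{i,\nu}$ be $V$ with $\xi_i$ replaced by $\nu\in[-1,1]$. Put $\mu_i^2=\sum_{p\ni i}a_p^2$. By Proposition 3.1(i), $\max_i\mu_i\le Cw^{-1/2}$ and $\sum_i\mu_i^2\le C$.

*Two derivative bounds.* Write $\partial_p\partial_{p'}\Psi(V)=a_pa_{p'}U_{p,p'}$, and let $\ell$ be the largest path length. We claim that
$$\mathbb E\big|\nabla^3\Psi(V^{i,\nu})[B_i,A_i,A_i]\big|\le C\mu_i^3,\qquad\sum_{S\subset[N],\,|S|\le2\ell}\max_{p,p'}\|D_SU_{p,p'}\|_1^2\le C.\tag{7}$$

First replace each $\zeta_p$ by $j^{-1/2}$ times a sum of $j$ fresh signs. The initial functions that correspond to $V$ and $V^{i,\nu}$ are then fields of size $O(1)$, so $\Psi$ is the final state of a program. The directions $A_i$ and $B_i$ perturb this program by fields of size $O(\mu_i)$, and Lemma B.3(a) gives the first bound. The variable $U_{p,p'}$ is the mixed derivative in the directions $\phi(p)$ and $\phi(p')$. These form a regular family of deterministic maps, so Lemma B.3(b) gives the second bound.

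The constants do not depend on $j$. For fixed $w$, the left sides of (7) involve finitely many expectations of continuous functions of polynomial growth. The central limit theorem and uniform integrability therefore let us send $j\to\infty$. This proves (7).

*Integration by parts in the signs.* Put $\Psi_i(\nu)=\nabla\Psi(V^{i,\nu})[B_i]$. The first bound in (7) gives $\mathbb E|\Psi_i''(\nu)|\le C\mu_i^3$. Hence
$$\mathbb E[\xi_i\Psi_i(\xi_i)]=\frac12\int_{-1}^1\mathbb E\Psi_i'(\nu)\,d\nu=\mathbb E\Psi_i'(\xi_i)+O(\mu_i^3).$$
Since $\Psi_i'(\xi_i)=\cos\omega\,\nabla^2\Psi(V)[B_i,A_i]$, summing over $i$ gives
$$\mathbb E\nabla\Psi(V)[v(\xi)]=\cos\omega\sum_{p,p'}\frac{|p\cap p'|}{|p|}\,\mathbb E\big[\xi^{p\triangle p'}\partial_p\partial_{p'}\Psi(V)\big]+O(w^{-1/2}).$$

The terms with $p=p'$ cancel the last sum in (6). By (4), the remaining terms have total absolute value at most
$$\sum_{S\ne\emptyset}c_S\max_{p,p'}\|D_SU_{p,p'}\|_1,\qquad c_S=\sum_{p\triangle p'=S}|p\cap p'|\,a_pa_{p'}.$$
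Because $\alpha^2\sigma_i^2\le C$, the number $c_S$ is at most $C$ times the coefficient of $\xi^S$ in (3). Lemma A.1 then gives $\sum_{S\neq\emptyset}c_S^2\le C/w$. By Cauchy–Schwarz and the second bound in (7), the remaining terms are $O(w^{-1/2})$. Integrating (6) over $\omega$ completes the proof. ∎

## APPENDIX D: PROOF OF THEOREM 5.2

Put $\varepsilon=\alpha^{-2}+\alpha/\sqrt w$ and $Z=Z^{\rm net}$. Since $0<\gamma<1/4$, we have $\alpha\varepsilon\to0$. All pathwise estimates below are made on the event $\rho(\Theta_0)\le C$, whose probability tends to 1.

**Step 1: The limiting flow has finite length.** The barred system is the gradient flow, started at zero, of the model $(v,\theta)\mapsto\sum_p\sqrt{\beta_p}\,v_p\phi_{s,\theta}(p)$. Gradient flows of smooth non-negative losses exist for all time. The residual satisfies
$$\dot{\bar e}_t=-\bar K_t\bar e_t,\qquad\bar K_t=\mathcal H_{\bar\theta_t}+\big(\langle\bar\psi_t(s),\bar\psi_t(s')\rangle\big)_{s,s'}\succeq\lambda\,\mathrm{Id}.$$
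Thus $\|\bar e_t\|\le\|y\|e^{-\lambda t}$. The speed of the flow is
$$\langle\bar e_t,\bar K_t\bar e_t\rangle^{1/2}\le-\lambda^{-1/2}\tfrac d{dt}\|\bar e_t\|,$$
so its length is at most $\|y\|/\sqrt\lambda$. In particular, $\bar\theta_t$ and $\bar\psi_t$ are bounded.

This curve is deterministic. For any field $Q$, orthogonality of the monomials $\xi^I$ therefore gives
$$\mathbb E\sup_t\|Q(\bar\theta_t)\|\le\mathbb E\|Q(0)\|+\int_0^\infty\mathbb E\|\nabla Q(\bar\theta_t)\dot{\bar\theta}_t\|\,dt\le C\,\mathrm{size}(Q).\tag{8}$$

**Step 2: A reference curve of value weights.** Let $\Theta^*_0=\Theta_0$ and
$$\dot\Theta_t^*=h\sum_s\bar e_t(s)\nabla_\Theta\hat y_s(\Theta_t^*,\bar\theta_t).$$
The gradients are bounded while $\|\Theta_t^*-\Theta_0\|\le1$, and $\bar e$ is integrable. So for large $w$ we have $\|\Theta_t^*-\Theta_0\|\le Ch$ for all $t$.

Write $J_s(\theta)=\nabla_\Theta\hat y_s(\Theta_0,\theta)$ and $E_s(\theta)=\nabla^2_\Theta\hat y_s(\Theta_0,\theta)$. Uniformly in $t$, we have $\Theta_t^*=\Theta_0+hU_t+h^2V_t+O(h^3)$, where
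$$U_t=\int_0^t\sum_s\bar e_r(s)J_s(\bar\theta_r)\,dr,\qquad V_t=\int_0^t\sum_s\bar e_r(s)E_s(\bar\theta_r)U_r\,dr.$$
For bounded $\theta$, with $J$ and $E$ evaluated at $\theta$, Taylor's theorem gives
$$\alpha\hat y_s(\Theta_t^*,\theta)=Z_s(\theta)+\langle J_s,U_t\rangle+h\big(\langle J_s,V_t\rangle+\tfrac12\langle U_t,E_sU_t\rangle\big)+O(h^2),$$
$$\langle\nabla_\Theta\hat y_s,\nabla_\Theta\hat y_{s'}\rangle(\Theta_t^*,\theta)=\langle J_s,J_{s'}\rangle+h\big(\langle J_s,E_{s'}U_t\rangle+\langle J_{s'},E_sU_t\rangle\big)+O(h^2).$$
By Proposition 3.1(iii), the first expansion also holds after one differentiation in $\theta$.

By Lemmas B.4 and A.1, both
$$\langle J_s(\theta),J_{s'}(\theta')\rangle-\mathcal H_{\theta,\theta'}(s,s')\qquad\text{and}\qquad\langle J_s(\theta),E_{s'}(\theta')J_{s''}(\theta'')\rangle$$
are fields of size $O(w^{-1/2})$. The field $Z$ has size $O(\alpha/\sqrt w)$.

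Set $\theta=\bar\theta_t$ in the first expansion, in its gradient and in the second expansion. Subtract $\bar f_t$, $\bar\psi_t$ and $\mathcal H_{\bar\theta_t}$ respectively. Apart from $O(h^2)$, every remaining term is one of these three fields or its gradient, evaluated on the curve $\bar\theta$. Any argument at a time $r$ other than $t$ is integrated against a weight bounded by $\|\bar e_r\|$.

Apply (8) with those other times frozen, integrate them over $[0,\infty)$, and use Markov's inequality. With probability at least $1-\pi/2$ we obtain the following.

(∗) For all $t$, the prediction, its $\theta$-gradient and $K^{\mathrm v}$ at $(\Theta_t^*,\bar\theta_t)$ are within $C\varepsilon$ of $\bar f_t$, $\bar\psi_t$ and $\mathcal H_{\bar\theta_t}$ respectively.

**Step 3: The Hessian of $Z$ along the curve.** Let $A_p$ be deterministic symmetric $m\times m$ matrices of norm at most 1, and let $q$ be even. Every product of signs has mean 0 or 1, and every product of the $A_p$ has trace at most $m$ in absolute value. With Bonami's inequality, this gives
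$$\mathbb E\operatorname{tr}\Big(\sum_pa_p\xi^pA_p\Big)^q\le m\,\mathbb E\Big(\sum_pa_p\xi^p\Big)^q\le m\,(C\alpha/\sqrt w)^q.$$
Taking $q\ge4M$ yields $\mathbb E\|\sum_pa_p\xi^pA_p\|\le C\alpha w^{-1/4}$, which tends to 0.

Apply this bound to $\nabla^2Z_s(0)$ and to $\nabla^3Z_s(\bar\theta_t)[\dot{\bar\theta}_t]$, and integrate as in (8). With probability tending to 1, we get $\sup_{s,t}\|\nabla^2Z_s(\bar\theta_t)\|\le1$.

**Step 4: Stability.** Use the coordinates $z=(u,\theta)$, where $u=\alpha(\Theta-\Theta_0)$. Training is then the gradient flow $\dot z=\sum_se(s)\nabla f_s(z)$ of the model
$$f_s(z)=Z_s(\theta)+\int_0^1\langle\nabla_\Theta\hat y_s(\Theta_0+rhu,\theta),u\rangle\,dr.$$
Let $z_t^*$ correspond to $(\Theta_t^*,\bar\theta_t)$, which is a bounded curve, and put $\Delta_t=\|z_t-z_t^*\|$.

On bounded sets, Proposition 3.1(iii) shows that the integral term has bounded second derivatives and that $\|\nabla^3Z_s\|\le C\alpha$. By Step 3, $\nabla^2f_s$ is therefore bounded within distance $1/\alpha$ of $z_t^*$. By (∗), so is $\nabla f_s$.

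Consider times before $\Delta_t$ first reaches $1/\alpha$. The kernel $K_t=K_t^{\mathrm v}+K_t^{\mathrm f}$ is the Gram matrix of the vectors $\nabla f_s(z_t)$. It satisfies $\|K_t-\bar K_t\|\le C(\Delta_t+\varepsilon)$, so $K_t\succeq\frac\lambda2\mathrm{Id}$ for large $w$. We have $\|e_0-\bar e_0\|\le C\varepsilon$ and
$$\tfrac d{dt}(e_t-\bar e_t)=-K_t(e_t-\bar e_t)-(K_t-\bar K_t)\bar e_t.$$
It follows that
$$\int_0^t\|e_r-\bar e_r\|\,dr\le C\varepsilon+C\int_0^t\|\bar e_r\|(\Delta_r+\varepsilon)\,dr.$$

The definition of $\Theta^*$ and (∗) give $\dot z_t^*=\sum_s\bar e_t(s)\nabla f_s(z_t^*)+O(\varepsilon\|\bar e_t\|)$. Hence
$$\|\dot z_t-\dot z_t^*\|\le C\|e_t-\bar e_t\|+C\|\bar e_t\|(\Delta_t+\varepsilon).$$
Combining the last two displays gives
$$\Delta_t\le C\varepsilon+C\int_0^t\|\bar e_r\|\,\Delta_r\,dr.$$

Since $\|\bar e\|$ is integrable on $[0,\infty)$, Grönwall's inequality yields $\Delta_t\le C\varepsilon$, with $C$ independent of $t$. As $\alpha\varepsilon\to0$, the level $1/\alpha$ is never reached for large $w$.

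The uniform estimate of the theorem now follows from $\Delta_t\le C\varepsilon$, from (∗), from the bounds on $\nabla f$ and $\nabla^2f$, and from the regularity of $\mathcal H$. Finally, $\dot e_t=-K_te_t$ with $K_t\succeq\frac\lambda2\mathrm{Id}$ gives the exponential decay. ∎
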